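# The Single Allocation Problem with Dense Flows and Perturbed Costs: Exact Solution in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single allocation problem in a network of fully interconnected hubs. It is NP-hard for three fixed hubs, yet test instances are usually solved with ease. We show that, for any fixed number of hubs, it can be solved exactly in expected polynomial time under two conditions. First, no flow between nonhub nodes exceeds a constant multiple of the average flow at either end. Second, the access costs of different nodes carry independent random perturbations of constant relative size. The expected number of locally optimal allocations is then polynomial, and a deterministic algorithm lists them all. For such flows and for nodes placed independently with bounded densities in a square, the result holds for every discount factor $\alpha<1$. It extends there to any number of evenly spread hubs, and to the problem of locating a fixed number of hubs. The degree of the polynomial depends on the constants in both conditions, and neither dependence can be removed unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

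## 1. INTRODUCTION

The single allocation hub network has been a basic model in transportation and telecommunication since O'Kelly [13] formulated it as a quadratic integer program. Every nonhub node is connected to one hub, and each flow passes through the hubs of its two ends. Transport between hubs is discounted, so the best hub for a node depends on the allocation of the other nodes. In this paper we consider the problem of finding a cheapest allocation when the hubs are given, and then the problem of choosing the hubs as well.

Sohn and Park showed that the allocation problem is polynomially solvable for two hubs [15] and NP-hard for three [16]. Their experiments gave a different picture: the linear programming relaxation had an integer solution in 42241 of 42250 hub instances. Tight relaxations were also reported by Skorin-Kapov et al. [14], and Meier and Clausen [12] solved large Euclidean instances to optimality. It is therefore natural to ask whether hard instances are exceptional in a provable sense.

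Later theoretical work has mainly concerned approximation. The problem is a form of the metric labeling problem of Kleinberg and Tardos [9]. Under triangle inequalities, Iwasa et al. [7] obtained the ratio 2 in general and 5/4 for three hubs, and Ando and Matsui [1] obtained $1+2/\pi$ in the plane. Dense labeling problems with a fixed number of labels have additive approximation schemes (Arora et al. [2], Frieze and Kannan [5]). For random costs, Gamarnik et al. [6] gave approximation schemes on graphs of bounded degree when the interactions are weak compared with the noise. Lang et al. [11] proved that the relaxation of uniform metric labeling is exact on sufficiently stable instances, and approximate recovery for noisy versions of such instances was shown in [10].

We work in the smoothed model of Spielman and Teng [17], in which an arbitrary instance is subjected to a small random perturbation. Suppose that no flow between nonhub nodes exceeds $K$ times the average flow at either end. We show that, for fixed $K$, a fixed number of hubs and a fixed level of noise in the access costs, all locally optimal allocations can be listed in expected polynomial time. The algorithm always returns an optimal allocation; only its running time is random. No stability is assumed, and the noise may be an arbitrarily small constant fraction of the interactions. We know of no earlier result of this kind. The running time is not polynomial in the inverse of the noise level. We prove that it cannot be unless $\mathrm{NP}\subseteq\mathrm{BPP}$, as the work of Beier and Vöcking [3] would suggest.

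Two ingredients of the algorithm come from approximation schemes. Enumeration over a low rank approximation is due to Frieze and Kannan [5]. Karpinski and Schudy [8] improve an estimate greedily, fix the variables whose best value is clear, and recurse on the others to a constant depth. To reach an exact solution we need logarithmic depth, and the subproblems then depend on the random costs in a complicated way. The main new step is to bound the probability of a difficult subproblem in terms of the expected number of local optima. The algorithm in turn bounds that number, and the two bounds together make it polynomial.

The paper proceeds as follows. Section 2 gives the model and shows that both of its conditions matter. Section 3 presents the algorithm and its analysis. Section 4 treats planar problems and hub location, and Section 5 concludes. The Appendix shows that plain branch and bound can take exponential time on instances covered by our result.

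## 2. FORMULATION AND THE COMPLEXITY OF THE PERTURBED PROBLEM

The data are as follows.

- $N_0=\{1,\dots,n\}$, $n\ge2$: the nonhub nodes.
- $H$: the $p$ hubs. We put $N=N_0\cup H$.
- $v_{ij}=v_{ji}\ge0$: the flow between $i,j\in N$, with $v_{ii}=0$.
- $\mu_i=\sum_{j\in N}v_{ij}$: the total flow of $i\in N_0$, assumed positive.
- $c_{ik}$: the unit access cost between nonhub node $i$ and hub $k$.
- $b_{kl}$: the discounted unit cost between hubs $k$ and $l$. It is a metric on $H$.

An *allocation* is a map $\sigma:N_0\to H$, extended by $\sigma_k=k$ for $k\in H$. The problem is

$$\text{Minimize}\quad f(\sigma)=\sum_{i\in N_0}\mu_i c_{i\sigma_i}+\sum_{\{i,j\}\subseteq N}v_{ij}\,b_{\sigma_i\sigma_j}.\tag{1}$$

A fixed cost for opening a link can be included in $c_{ik}$ after division by $\mu_i$. Put

$$g_{ik}(\sigma)=c_{ik}+\sum_{j\in N}\frac{v_{ij}}{\mu_i}\,b_{k\sigma_j}.$$

Moving node $i$ from hub $k$ to hub $l$ changes $f$ by $\mu_i(g_{il}-g_{ik})$. An allocation is *locally optimal* if no such move decreases $f$. The set of *admissible* hubs for $i$ is

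$$C_i=\{k\in H:\ c_{ik}-c_{il}\le b_{kl}\text{ for all }l\in H\}.$$

It contains a hub of least access cost. Since $g_{ik}-g_{il}\ge c_{ik}-c_{il}-b_{kl}$, every locally optimal allocation is *admissible*, that is, $\sigma_i\in C_i$ for all $i$.

The flows and inter-hub costs are fixed, and the vectors $c_i=(c_{ik})_{k\in H}$ are random. We make the following assumptions, where $K,d,\phi\ge1$ and $d$ is an integer.

**(A1)** $v_{ij}\le K\mu_i/n$ for all $i,j\in N_0$.

**(A2)** $|C_i|\le d$ for all $i$ and all outcomes.

**(A3)** The vectors $c_1,\dots,c_n$ are independent, and for all $i$ and $t>0$,

$$\sum_{h\in H}\ \sum_{k<l}\ \sup_{y\in\mathbb R}\ \Pr\Big[h,k,l\in C_i,\ \Big|\frac{c_{ik}-c_{il}}{b_{kl}}-y\Big|\le t\Big]\le\phi t .$$

For a fixed number of hubs, (A2) holds with $d=p$. The inequality in (A3) holds with $\phi=p^3\phi_0$ whenever each ratio $(c_{ik}-c_{il})/b_{kl}$ has density at most $\phi_0$. For example, one may add independent uniform or Gaussian noise, of size proportional to $\max b_{kl}$, to arbitrary access costs. The more general form above will let us treat many hubs.

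In the *planar model*, the hubs are distinct points $h_k$ of the unit square. The nonhub nodes are independent random points $z_i$ of the square, each with its own density bounded by $\psi$. The costs are $c_{ik}=\|z_i-h_k\|$ and $b_{kl}=\alpha\|h_k-h_l\|$, where $0<\alpha<1$. We verify (A2) and (A3) for this model in Section 4.

We first show that neither dense flows nor perturbation is enough alone. The proof refines the reduction in [16]. It starts from the 3-terminal cut problem, which asks for a smallest set of edges separating three given vertices from each other. This problem is NP-hard for unweighted graphs [4]. In the next theorem an algorithm reads the binary digits of its data as it needs them.

**Theorem 1.** *Consider the planar model with three hubs and a fixed rational $\alpha\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no exact algorithm has expected time*

*(a) polynomial in $n$ and $K$, when $\psi$ is a suitable constant depending on $\alpha$; or*

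*(b) polynomial in $n$ and $\psi$, when $K=4$.*

**Proof.** Take a simple graph with three terminals and $s$ other vertices. Put $\Delta=s+2$, $\theta=1/(10\Delta)$ and $M=120s^3\Delta^2$. The hubs represent the terminals. They form an equilateral triangle of side $1/2$ about the center $o$ of the square, so every inter-hub cost is $b=\alpha/2$.

(a) Replace each nonterminal vertex by a block of $M$ nodes. The flow is 1 between nodes of the same block and $\theta$ between nodes of adjacent blocks. It is $\theta M$ between a node and a hub whose terminal is adjacent to its vertex. All other flows are zero. Thus $M-1\le\mu_i\le\bar\mu$, where $\bar\mu=1.1M$. Place each node uniformly in the disc of radius $\varepsilon=bM/(20\bar\mu)$ about $o$. Then $\psi$ is constant, and (A1) holds with $K=2s$.

Suppose that $x\ge1$ nodes of a block are not allocated to the hub most used by that block. Moving them there saves at least $xbM/3$ inside the block. The other inter-hub costs rise by at most $xb\theta M\Delta=xbM/10$, and the access costs rise by at most $2x\bar\mu\varepsilon=xbM/10$. Hence an optimal allocation keeps every block together.

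By symmetry, the mean $\bar c$ of $c_{ik}$ does not depend on $k$. The cost of an allocation that keeps the blocks together is therefore

$$\text{constant}+b\theta M^2\cdot(\text{size of the corresponding cut})+\sum_i\mu_i(c_{i\sigma_i}-\bar c).$$

For each block and each hub $k$, the sum of $\mu_i(c_{ik}-\bar c)$ over the block has variance at most $M\bar\mu^2\varepsilon^2=b^2M^3/400$. By Chebyshev's inequality, all $3s$ of these sums are less than $b\theta M^2/(4s)$ in absolute value with probability at least $1-12s^3\Delta^2/M=0.9$. In that event an optimal allocation gives a minimum cut. If we stop the supposed algorithm at ten times its expected time bound, we find a minimum cut with probability at least $0.8$.

(b) For each hub add $sM$ nodes, uniform in the disc of radius $(1-\alpha)/8$ about it. That hub is their only admissible hub. Put flow 1 between every added node and every block node. The inter-hub cost of these flows does not depend on the allocation of the block nodes. Now $n=4sM$ and every $\mu_i\ge sM$, so (A1) holds with $K=4$. The argument of (a) applies to the block nodes with $\bar\mu=5sM$, which gives $\psi=O(s^2)$. $\square$

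## 3. AN EXACT ALGORITHM

In this section we prove the main result. Time is measured in arithmetic operations and comparisons.

**Theorem 2.** *Assume (A1)–(A3). There is a deterministic algorithm which, given the instance and $K,d,\phi$, lists all locally optimal allocations, and hence solves (1), for every outcome of the costs. Its expected time is at most $p^{O(1)}n^{\kappa}$, and the expected number of locally optimal allocations is at most $n^\kappa$, where $\kappa=(2dK\phi)^{O(1)}$.*

### 3.1. TRANSFORMATION INTO A SYSTEM OF COMPARISONS

For distinct hubs $k,l$ define the *comparison*

$$G_i^{kl}(\sigma)=\frac{n}{2K}\cdot\frac{g_{ik}(\sigma)-g_{il}(\sigma)}{b_{kl}}=\xi_i^{kl}+\sum_{j\in N_0}a_{ij}^{kl}(\sigma_j),\tag{2}$$

where

$$a_{ij}^{kl}(h)=\frac{n\,v_{ij}}{2K\mu_i}\cdot\frac{b_{kh}-b_{lh}}{b_{kl}}$$

and $\xi_i^{kl}$ does not depend on $\sigma$. By (A1) and the triangle inequality, $|a_{ij}^{kl}(h)|\le1/2$. Let $\operatorname{dist}(\sigma,\tau)$ be the number of nodes at which $\sigma$ and $\tau$ differ. Then

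$$|G_i^{kl}(\sigma)-G_i^{kl}(\tau)|\le\operatorname{dist}(\sigma,\tau).\tag{3}$$

From now on, the comparisons of node $i$ are those with $k,l\in C_i$. Its *margin* $\gamma_i(\sigma)$ is the least absolute value of its comparisons, and is $\infty$ if $|C_i|=1$. Put $\lambda=2K\phi$. For fixed $\sigma$, the condition $|G_i^{kl}(\sigma)|\le t$ places $(c_{ik}-c_{il})/b_{kl}$ within $2Kt/n$ of a fixed number. Thus (A3) gives

$$\sum_{h\in H}\max_\sigma\Pr[h\in C_i,\ \gamma_i(\sigma)\le t]\le\frac{\lambda t}{n}.\tag{4}$$

Node $i$ is *content* in $\sigma$ if $\sigma_i$ belongs to $C_i$ and minimizes $g_{ik}(\sigma)$ over $k\in C_i$. An allocation is *stable* if all nodes are content. Every locally optimal allocation is stable.

If $\gamma_i(\sigma)>0$, the minimizer over $C_i$ is unique, and we denote it by $\beta_i(\sigma)$. It is determined by the signs of the comparisons, which gives the following rule.

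**(S)** If $\gamma_i(\tau)>t$ and each comparison of $i$ changes by at most $t$ from $\tau$ to $\sigma$, then $i$ is content in $\sigma$ if and only if $\sigma_i=\beta_i(\tau)$.

To *freeze* node $i$ at a hub $h\in H$ means to replace the random set $C_i$ by $\{h\}$ in these definitions and in the definition of an admissible allocation. A *system* is the given random instance with some nodes, possibly none, frozen at specified hubs. Properties (A2), (3), (4) and (S) hold in every system. There are finitely many systems, and we define

$$Z=\max_{\text{systems}}\ \mathbb E[\text{number of stable allocations}].$$

Freezing all nodes shows that $Z\ge1$. At this point we have only the upper bound $Z\le d^n$.

**Lemma 1.** *Consider any system, a set $S\subseteq N_0$ and numbers $t_i>0$ for $i\in S$. The probability that there is an admissible allocation $\sigma$ in which all nodes outside $S$ are content, and $\gamma_i(\sigma)\le t_i$ for all $i\in S$, is at most*

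$$Z\prod_{i\in S}\frac{\lambda t_i}{n}.$$

**Proof.** Put $P_i(h)=\max_\sigma\Pr[h\in C_i,\ \gamma_i(\sigma)\le t_i]$. For fixed $\sigma$, the condition on node $i$ depends only on $c_i$. By independence, the expected number of allocations with the stated properties is at most

$$\sum_{\sigma}\ \prod_{i\in S}P_i(\sigma_i)\prod_{i\notin S}\Pr[i\text{ is content in }\sigma].$$

Fix $\sigma$ on $S$ and sum the second product over the remaining coordinates. The result is the expected number of stable allocations when $S$ is frozen at those hubs, so it is at most $Z$. The whole sum is therefore at most $Z\prod_{i\in S}\sum_hP_i(h)$, and (4) applies. $\square$

### 3.2. THE SEARCH PROCEDURE

We use the constants

$$R=\lceil1024\lambda d^2\rceil,\qquad q=2d^3R^5.$$

A subproblem consists of an admissible allocation $\tau$ and a radius $m$. Its task is to find all stable allocations within distance $m$ of $\tau$. Define

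$$U=\{i:\gamma_i(\tau)\le m\},$$

$$B=\{\sigma\text{ admissible}:\ \operatorname{dist}(\sigma,\tau)\le m,\ \ \sigma_i=\beta_i(\tau)\text{ for all }i\notin U\}.$$

By (3) and (S) we have two facts.

**(B1)** Every stable allocation within distance $m$ of $\tau$ belongs to $B$.

**(B2)** In every $\sigma\in B$, the nodes outside $U$ are content, and the nodes of $U$ have margin at most $2m$.

Call $i\in U$ *exceptional* for a pair $\sigma,\sigma'\in B$ if some comparison of $i$ differs by more than $m/R$ between them.

**Lemma 2.** *Suppose that $m\ge1$ and $|U|\le Rm$. Then $B$ can be partitioned into at most $q^q$ cells so that any two members of a cell have at most $m/R$ exceptional nodes. Given the coefficients in (2), each of the following takes time $n^{O(q\log q)}$: finding a member of every nonempty cell, and minimizing over a cell the number of disagreements with a given partial allocation.*

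**Proof.** Form the matrix $A$ with entries $a_{ij}^{kl}(h)$. Its rows are the triples $(i,k,l)$ with $i\in U$ and $k<l$ in $C_i$. Its columns are the pairs $(j,h)$ with $j\in U$ and $h\in C_j$. Its Frobenius norm $F$ satisfies

$$F^2\le\frac{|U|d^2}{2}\cdot|U|d\cdot\frac14\le\frac{d^3R^2m^2}{8}.$$

Let $x_\sigma$ be the 0-1 incidence vector of $\sigma$ on the columns. For $\sigma,\sigma'\in B$ put $y=x_\sigma-x_{\sigma'}$. The two allocations agree outside $U$ and differ in at most $2m$ nodes. Hence $\|y\|^2\le4m$, and $Ay$ lists the differences of the comparisons of the nodes in $U$.

Let $\omega_1,\dots,\omega_q$ be the leading right singular vectors of $A$, padded with zero vectors if necessary. The squared singular values sum to $F^2$, and those after the first $q$ are at most $F^2/q$. So

$$\|Ay\|^2\le F^2\Big(\max_\nu\langle\omega_\nu,y\rangle^2+\|y\|^2/q\Big).$$

Round the entries of $\omega_\nu$ to multiples of $1/(2qnd)$, and call the result $w_\nu$. Then $\|w_\nu-\omega_\nu\|^2\le1/(4q)$ and $\|w_\nu\|\le2$. Since $\langle\omega_\nu,y\rangle^2\le2\langle w_\nu,y\rangle^2+\|y\|^2/(2q)$, we obtain

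$$\|Ay\|^2\le2F^2\Big(\max_\nu\langle w_\nu,y\rangle^2+\|y\|^2/q\Big).\tag{5}$$

There is slack $F^2\|y\|^2/(2q)$ in (5), so an approximate singular value decomposition, computable in polynomial time, is sufficient.

Divide the real line into intervals of length $2\sqrt{m/q}$. Two members of $B$ belong to the same cell if, for every $\nu$, their values $\langle w_\nu,x_\sigma\rangle$ lie in the same interval. Each of these values varies by at most $4\sqrt m$ over $B$, so it meets at most $2\sqrt q+2\le q$ intervals. This gives at most $q^q$ cells. Within a cell, (5) gives

$$\|Ay\|^2\le16F^2m/q\le m^3/R^3.$$

Hence at most $m/R$ entries of $Ay$ exceed $m/R$ in absolute value.

Both computations are done by dynamic programming over the nodes of $U$. A state records the number of disagreements with $\tau$ and the $q$ partial sums of $\langle w_\nu,x_\sigma\rangle$. These sums are multiples of $1/(2qnd)$ and have absolute value at most $2n$, so there are $n^{O(q\log q)}$ states. For each state we keep a partial solution with the fewest disagreements with the given partial allocation. The final state determines both membership in $B$ and the cell. $\square$

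We can now state the procedure.

**SEARCH$(\tau,m)$**

1. If $m<1$, output $\tau$ and return.
2. Compute $U$. If $B$ is empty, return. This happens exactly when more than $m$ nodes outside $U$ have $\tau_i\ne\beta_i(\tau)$.
3. If $|U|>Rm$, output all admissible allocations that agree with $\beta(\tau)$ outside $U$, and return.
4. For each nonempty cell $Q$, choose $\pi\in Q$ and put $V=\{i\in U:\gamma_i(\pi)\le m/R\}$. A *defect* of an allocation $\sigma$ is a node $i\in U\setminus V$ with $\sigma_i\ne\beta_i(\pi)$. Find $\tau'\in Q$ with the fewest defects.
   - (a) If $\tau'$ has more than $m/R$ defects, discard $Q$.
   - (b) Otherwise, if $|V|\le m/4$, call SEARCH$(\tau',m/2)$.
   - (c) Otherwise, output all admissible allocations that agree with $\beta(\tau)$ outside $U$ and have at most $m/R$ defects.

The algorithm calls SEARCH$(\tau,n)$ for an arbitrary admissible $\tau$ and retains the outputs that are locally optimal.

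**Proposition 1.** *In every system and for every outcome, SEARCH$(\tau,m)$ outputs all stable allocations within distance $m$ of $\tau$.*

**Proof.** The claim is clear for $m<1$, and we use induction on the number of halvings needed to reach this case. Let $\sigma$ be stable and within distance $m\ge1$ of $\tau$. By (B1), $\sigma\in B$, so it is output if Step 3 applies.

Otherwise let $Q$ be its cell. By (S), each defect of $\sigma$ is exceptional for the pair $\pi,\sigma$. Thus $\sigma$ has at most $m/R$ defects, and so does $\tau'$. The cell is not discarded, and $\sigma$ is output if Step 4(c) applies. If Step 4(b) applies, then

$$\operatorname{dist}(\sigma,\tau')\le|V|+2m/R\le m/2,$$

and the recursive call outputs $\sigma$. $\square$

### 3.3. EXPECTED RUNNING TIME

There are $D=\lfloor\log_2n\rfloor+1$ radii $m=n/2^j$ with $m\ge1$. Call an execution of the output command in Step 3 or Step 4(c) an *enumeration*. Each call produces at most $q^q$ further calls or enumerations. Their total number is therefore at most

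$$T=2q^{qD}=n^{O(q\log q)}\tag{6}$$

for every outcome. It remains to bound the sizes of the enumerations.

**Lemma 3.** *In any system, each enumeration can be assigned a positive integer $u$, called its order, with the following properties.*

*(i) An enumeration of order $u$ outputs at most $(2d)^u$ allocations.*

*(ii) For each $u$, the probability that some enumeration of order $u$ occurs is at most $2DZ(8d^2)^{-u}$.*

**Proof.** We fix a radius $m$ and treat the two steps separately. In each case the enumeration implies the existence of an allocation of the kind described in Lemma 1. That event does not refer to the history of the search.

*Step 3.* Put $u=|U|>Rm$. At most $d^u$ allocations are output. The set $B$ is nonempty. By (B2), any member of it meets the conditions of Lemma 1 with $S=U$ and $t_i=2m$. Summing over all sets of size $u$ bounds the probability by

$$Z\binom nu\Big(\frac{2\lambda m}{n}\Big)^u\le Z\Big(\frac{2e\lambda}{R}\Big)^u\le Z(8d^2)^{-u}.$$

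*Step 4(c).* Let $E$ consist of the defects of $\tau'$ and the exceptional nodes of the pair $\pi,\tau'$. Then $|E|\le2m/R$. Put $V'=V\setminus E$ and $u=|V'|$. Since $|V|>m/4$, we have $u>m/8$. As $R\ge1024$, this gives

$$R^{5m/R}\le R^{40u/R}\le2^u.\tag{7}$$

We also use the elementary inequality

$$\sum_{0\le j\le x}\binom Lj y^j\le z^{-x}(1+yz)^L\le z^{-x}e^{Lyz}\qquad(y>0,\ 0<z\le1).\tag{8}$$

Apply (8) with $L=|U|\le Rm$, $y=d$ and $z=1/(dR^2)$. Since $|V|\le u+2m/R$ and $ed\le R$, the number of outputs is at most

$$d^{|V|}\sum_{j\le m/R}\binom{|U|}{j}d^j\le d^{\,u+2m/R}(edR^2)^{m/R}\le d^uR^{5m/R}\le(2d)^u.$$

This proves (i).

Now consider $\tau'$. Every node outside $V'\cup E$ is content in $\tau'$. This follows from (B2) for nodes outside $U$, and from (S) for nodes of $U\setminus(V\cup E)$. The nodes of $V'$ are not exceptional, so their margins in $\tau'$ are at most $2m/R$. The nodes of $E$ have margins at most $2m$ by (B2). Lemma 1, summed over all choices of $V'$ and $E$, bounds the probability by

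$$Z\cdot\binom nu\Big(\frac{2\lambda m}{Rn}\Big)^u\cdot\sum_{j\le2m/R}\binom nj\Big(\frac{2\lambda m}{n}\Big)^j.$$

Since $m<8u$, the middle factor is at most $(16e\lambda/R)^u$. By (8) with $z=1/(2\lambda R)$, and by (7), the last factor is at most

$$(2\lambda R)^{2m/R}e^{m/R}\le R^{5m/R}\le2^u.$$

The probability is thus at most $Z(32e\lambda/R)^u\le Z(8d^2)^{-u}$.

Summing over the two steps and the $D$ radii proves (ii). $\square$

**Proof of Theorem 2.** Run SEARCH$(\tau,n)$ on any system. Let $Y$ be the largest order of an enumeration, with $Y=0$ if there is none. By Lemma 3(ii),

$$\mathbb E\big[(2d)^{2Y}\big]\le1+2DZ\sum_{u\ge1}2^{-u}\le3DZ.$$

The Cauchy–Schwarz inequality gives

$$\mathbb E\big[(2d)^Y\big]\le\sqrt{3DZ}.\tag{9}$$

By (6) and Lemma 3(i), there are at most $T(2d)^Y$ outputs. By Proposition 1 they include every stable allocation. Apply this to a system that attains the maximum defining $Z$. We get

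$$Z\le T\sqrt{3DZ},\qquad\text{and hence}\qquad Z\le3DT^2=n^{O(q\log q)}.$$

This bounds the expected number of locally optimal allocations.

Substituting in (9) shows that the expected number of outputs for the original instance is at most $3DT^2$. Each output is generated and tested in time polynomial in $n$ and $p$. By Lemma 2 and (6), the remaining work takes time $p^{O(1)}n^{O(q\log q)}$. Since $q=O(d^{13}K^5\phi^5)$, the theorem follows with $\kappa=O(q\log q)$. $\square$

The exponent in the bound on local optima must grow at least linearly with $K$. Take two hubs with $b_{12}=1$, and $s$ blocks of $M$ nodes with unit flows inside the blocks and no other flows. Let $c_{i1}-c_{i2}$ be uniform on $[-1,1]$. The assumptions hold with $K=2s$ and $d=\phi=2$. In one block, the expected number of local optima with $x$ nodes at the first hub, $0<x<M$, is

$$\binom Mx\Big(\frac{x-1}{M-1}\Big)^x\Big(\frac{M-x-1}{M-1}\Big)^{M-x}.$$

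By Stirling's formula this is $\Theta(M^{-1/2})$ for $M/3\le x\le2M/3$. The blocks are independent, so for fixed $K$ the expected total is $\Omega(n^{K/4})$.

## 4. PLANAR PROBLEMS AND HUB LOCATION

We return to the planar model. Let $r_0$ be the largest distance from a point of the square to its nearest hub, and put

$$r=\min\Big\{\sqrt2,\ \frac{1+\alpha}{1-\alpha}\,r_0\Big\}.$$

**Lemma 4.** *If every closed disc of radius $2r$ contains at most $d$ hubs, then (A2) and (A3) hold with this $d$ and $\phi=16d^3\psi/\sqrt{1-\alpha^2}$.*

**Proof.** Let $k\in C_i$, and let $l$ be a hub nearest to $z_i$. Then

$$c_{ik}\le c_{il}+b_{kl}\le c_{il}+\alpha(c_{ik}+c_{il}).$$

Together with $c_{ik}\le\sqrt2$, this gives $c_{ik}\le r$, which proves (A2). It also shows that at most $pd^2$ triples $(h,k,l)$ contribute to (A3). The unit square is covered by $\lceil1/(2r)\rceil^2$ squares of side $2r$, each containing at most $d$ hubs. Hence $pr^2\le d(r+1/2)^2\le4d$.

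Fix $k\ne l$, and let $2a$ be the distance between the two hubs. In elliptic coordinates $(\zeta,\eta)\in[0,\infty)\times[0,2\pi)$ with these hubs as foci,

$$c_{ik}+c_{il}=2a\cosh\zeta,\qquad c_{ik}-c_{il}=2a\cos\eta.$$

The area element is $a^2(\cosh^2\zeta-\cos^2\eta)\,d\zeta\,d\eta$.

The event in (A3) requires $a\cosh\zeta\le r$, so we may assume $a\le r$. Define $X\ge0$ by $a\cosh X=r$. Then

$$\int_0^Xa^2\cosh^2\zeta\,d\zeta=\frac{a^2}{2}(X+\sinh X\cosh X)\le r^2.$$

The event also confines $\cos\eta$ to a subinterval of $[-\alpha,\alpha]$ of length at most $2\alpha t$. The corresponding values of $\eta$ have measure at most $4\alpha t/\sqrt{1-\alpha^2}$. So the event has probability at most $4\psi r^2t/\sqrt{1-\alpha^2}$. Summing over at most $pd^2$ triples and using $pr^2\le4d$ proves (A3). $\square$

**Theorem 3.** *In the planar model with $0<\alpha<1$ and flows satisfying (A1), an optimal allocation can be found in expected time $p^{O(1)}n^\kappa$, with $\kappa$ as follows.*

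*(a) For arbitrary hub positions, $\kappa$ is polynomial in $p$, $K$, $\psi$ and $1/(1-\alpha)$.*

*(b) If $r_0$ is at most $\rho$ times the least distance between two hubs, $\kappa$ is polynomial in $\rho$, $K$, $\psi$ and $1/(1-\alpha)$, and does not depend on $p$.*

**Proof.** We apply Lemma 4 and Theorem 2. In (a), take $d=p$. In (b), let $\delta$ be the least distance between two hubs. The open discs of radius $\delta/2$ about the hubs are disjoint. Comparing areas, a disc of radius $2r$ contains at most

$$(1+4r/\delta)^2\le\big(1+8\rho/(1-\alpha)\big)^2$$

hubs. $\square$

The bound in (a) is uniform over the hub positions. This allows us to treat the location problem, in which the hubs are chosen among the given nodes.

**Corollary 1.** *Fix $K$, $\psi$ and $\alpha\in(0,1)$. Let $n$ nodes be placed independently in the unit square with densities at most $\psi$, and let $v_{ij}\le K\mu_i/n$ for all pairs. The following problems can be solved exactly in expected polynomial time.*

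*(a) The single allocation $p$-hub location problem, for fixed $p$.*

*(b) The problem of choosing the number of hubs, their locations and the allocation, when the fixed cost of each hub is at least $\theta W$. Here $W$ is the total flow and $\theta>0$ is fixed.*

**Proof.** (a) Try all $\binom np$ sets of hubs. Conditional on the positions of one such set, the other nodes form an instance covered by Theorem 3(a). Add the expected times.

(b) Take an optimal solution and close all its hubs but one. The transportation cost is then at most $2\sqrt2\,W$. Hence the solution has at most $1+2\sqrt2/\theta$ hubs, and we proceed as in (a). $\square$

The next corollary concerns the distribution suggested by the random test problems of [16].

**Corollary 2.** *Let the node positions be independent and uniform in a square, and let the flows be independent of them and of each other, and uniform on $[0,1]$. For fixed $p$ and $\alpha\in(0,1)$, the single allocation $p$-hub location problem can be solved exactly in expected polynomial time.*

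**Proof.** Put $K=3p$. Since $\mu_i$ is a sum of $n-1$ independent uniform variables,

$$\Pr[\mu_i<n/K]\le\frac{(n/K)^{n-1}}{(n-1)!}\le K(e/K)^n\le Kp^{-n}.$$

If every $\mu_i\ge n/K$, apply Corollary 1 conditionally on the flows. Otherwise examine all of the at most $n^pp^n$ solutions. The second case has probability at most $nKp^{-n}$, so it adds a polynomial term to the expected time. $\square$

## 5. CONCLUDING REMARKS

For dense flows and a fixed number of hubs, any constant amount of independent noise in the access costs makes the single allocation problem solvable in expected polynomial time. In the planar model with $\alpha<1$, the same holds for any number of evenly spread hubs and for locating a fixed number of hubs.

The proof of Theorem 2 uses the hub structure only to obtain the sets $C_i$, the bound on the coefficients in (2), and (4). It therefore applies, with all labels admissible, to any objective

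$$\sum_ic_i(\sigma_i)+\sum_{i<j}\theta_{ij}(\sigma_i,\sigma_j)$$

with a fixed number of labels, $|\theta_{ij}|=O(1/n)$, and independent vectors $c_i$ whose coordinate differences have bounded densities. This includes processor distribution problems whose communication and execution costs are of that form.

The exponent obtained here is far too large for practical use, and reducing it deserves further study. Assumption (A1) may fail on pairs involving a fixed set of $O(\log n)$ nodes, since all admissible allocations of those nodes can be tried. It still excludes flows generated by strongly skewed city sizes. Whether the result holds under the weaker condition $v_{ij}\le K\mu_i\mu_j/\sum_l\mu_l$ remains open, as does the planar case with $\alpha=1$.

## APPENDIX

One might expect Theorem 3 to follow from the strength of the linear programming relaxation. We show that it does not. For three hubs with a common inter-hub cost $b$ and no flows to the hubs, the relaxation of [16] is

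$$\text{Minimize}\quad\sum_{i,k}\mu_ic_{ik}x_{ik}+\frac b2\sum_{i<j}v_{ij}\sum_k|x_{ik}-x_{jk}|\quad\text{subject to}\quad\sum_kx_{ik}=1,\ \ x\ge0.$$

By *plain branch and bound* we mean a method that branches on the variables $x_{ik}$ and closes a subproblem only if this relaxation is infeasible or has value at least the integer optimum.

**Proposition 2.** *There are planar three-hub instances with $\alpha=1/3$, $K=2$ and constant $\psi$ on which every plain branch and bound tree has at least $(3/2)^{n/150}$ leaves, for every outcome.*

**Proof.** We use a geometric version of the three-node example in the appendix of [16]. Let the hubs form an equilateral triangle of side $1/2$ about the center of the square, so $b=1/6$. Let $n=3M$. Place $M$ nodes uniformly within distance $\varepsilon=1/500$ of the midpoint of each side, and put flow 1 between every two nonhub nodes.

Since $(\sqrt3-1)/4-2\varepsilon>1/6$, only the two nearest hubs of a node are admissible. An optimal allocation thus gives each hub at most $2M$ nodes, and separates at least $2M^2$ pairs. Its cost is at least

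$$n(n-1)(1/4-\varepsilon)+M^2/3.$$

The fractional solution that divides each node equally between its two nearest hubs costs at most

$$n(n-1)(1/4+\varepsilon)+M^2/4.$$

The difference is at least $M^2(1/12-18\varepsilon)>M^2/25$.

Reallocating one node changes the relaxed objective by at most $(n-1)(1/2+1/6)<2M$. Hence a feasible subproblem that restricts fewer than $M/50=n/150$ nodes has a relaxation value below the optimum, and cannot be closed. Each restricted node has at most two hubs left. Every leaf therefore contains at most a fraction $(2/3)^{n/150}$ of all allocations, and the leaves must cover them all. $\square$
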